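# Universal Online Learning with Unbounded Losses and Noise: A Right Angle Is the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Blanchard, Cosson and Hanneke [1] proved that noiseless universal online learning with an unbounded loss is possible exactly under the input processes that take finitely many values. They also proposed an extension to arbitrary conditionally independent noise, for any $p$-th power of a metric. We determine how far this extension holds when the responses lie in an unbounded closed convex subset of Euclidean space. The set of admissible exponents $p\ge1$ is always one of $[1,\infty)$, $\{1,2\}$ and $\{1\}$, according to whether the set is acute, right-angled or obtuse at infinity. For any other exponent, learning is impossible under every input process. For all cones and polyhedra, we also find the exact number of noise moments that restores learnability. On the nonnegative orthant of dimension at least two, it is $\min(p-1,2-p)$ for $1<p\le2$ and $p-1$ for $p>2$. A clipped-mean rule attains these thresholds, whereas the Fréchet mean memorizer of [1] fails for every $p>1$.

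## 1. Introduction

**Online learning with noise.** A learner receives the terms of a stochastic process $\mathbb X=(X_t)_{t\ge1}$ one at a time. On seeing $X_t$, it predicts a value $\hat Y_t\in\mathcal Y$, observes the response $Y_t$, and pays $\ell(\hat Y_t,Y_t)$. Given the inputs, the responses are independent and $Y_t$ has an unknown law $P_{X_t}$. A rule is *universally Bayes consistent* under $\mathbb X$ if, for every family $(P_x)$ and every measurable $\bar f$,
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\big(\ell(\hat Y_t,Y_t)-\ell(\bar f(X_t),Y_t)\big)\le0\quad\text{(a.s.)}.\tag{1}$$
This requirement is meaningful even when all expected losses are infinite. Following Hanneke [2], a rule is *optimistically universal* if it succeeds under every process under which some rule succeeds.

**Universal learning with unbounded losses.** Without noise, bounded losses can be learned under a large class of processes [2, 3]. For unbounded losses, it was shown in [1], building on [2], that the learnable processes are those with finite support.

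**Condition FS.** *The set $\{X_t:t\ge1\}$ is almost surely finite.*

Section 6 of [1] turns to noisy responses and to $p$-th powers of a metric, $p\ge1$. It asserts that the *Fréchet mean memorizer* satisfies (1) under every process in FS, with no moment assumption. This rule predicts a minimizer of the past loss at the current input. The argument compares the limits of two average losses, and is inconclusive when both limits are infinite.

The closest later work is that of Blanchard and Jaillet [4], on *adversarial* responses. They show that the learnable class for an unbounded loss is either FS or empty. It is FS for $p=1$, and it is empty for $\mathcal Y=\mathbb R$ and $p>1$. Their positive results for general $p$ assume empirical integrability, which for i.i.d. responses is a finite $p$-th moment. Adversarial impossibility does not settle the model of [1], and we will see that the two models have different answers.

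In the estimation literature, strong laws for Fréchet means are known under $p$ moments [5] and, by a result of Schötz [6], under $p-1$ moments. Bayes consistency for unbounded metric losses is studied in [7] under a first moment and in [8] without noise. These results leave the following question open.

**Question:** *For which value spaces and exponents does FS remain sufficient under arbitrary noise? When it does not, how many moments of the noise are needed?*

**Summary of contributions.** Let $\mathcal Y\subset\mathbb R^d$ be closed, convex and unbounded, and let $\ell(a,z)=|a-z|^p$ for the Euclidean norm. Let $U$ be the set of unit vectors $u$ with $\mathcal Y+\mathbb R_+u\subset\mathcal Y$. The *aperture* $\theta$ of $\mathcal Y$ is the largest angle between two elements of $U$. Put
$$g(z)=\min_{u\in U}\langle z,u\rangle,\qquad g^-=\max(-g,0),\qquad \gamma=\liminf_{z\in\mathcal Y,\ |z|\to\infty}g(z).$$
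We call $\mathcal Y$ *acute* if $\gamma=+\infty$, *right-angled* if $\gamma$ is finite, and *obtuse* if $\gamma=-\infty$. For cones and polyhedra, these cases are simply $\theta<\pi/2$, $\theta=\pi/2$ and $\theta>\pi/2$. A half-line is acute and a line is obtuse. The nonnegative orthant and the cone of positive semidefinite matrices are right-angled in dimension greater than one.

For $s\ge0$, let $\mathrm{SUBL}_s$ (strong universal Bayes learning) be the class of processes under which some rule satisfies (1) whenever each $P_x$ has a finite $s$-th moment. The setting of [1] is $s=0$.

**Theorem 1.** *Let $p\ge1$. Then $\mathrm{SUBL}_0=\mathrm{FS}$ in each of the following cases:*

- *$\mathcal Y$ is acute;*
- *$\mathcal Y$ is right-angled and $p\in\{1,2\}$;*
- *$\mathcal Y$ is obtuse and $p=1$.*

*In all other cases, $\mathrm{SUBL}_0=\emptyset$.*

The case $p=1$ is due to [4]. Our second result gives the exact moment requirement.

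**Theorem 2.** *Let $p>1$. In the cases below, $\mathrm{SUBL}_s=\mathrm{FS}$ for $s\ge s^*$ and $\mathrm{SUBL}_s=\emptyset$ for $s<s^*$.*

| $\mathcal Y$ | $s^*$ for $1<p\le2$ | $s^*$ for $p>2$ |
|---|---|---|
| acute | $0$ | $0$ |
| right-angled | $\min(p-1,\,2-p)$ | $p-1$ |
| $\theta>\pi/2$ | $p-1$ | $p-1$ |

*The remaining sets are obtuse with $\theta=\pi/2$. For them, $s^*=p-1$ when $p\le3/2$ or $p>2$. When $p=2$, the class $\mathrm{SUBL}_s$ is FS if $\sup_{z\in\mathcal Y}g^-(z)/(1+|z|^s)<\infty$, and is empty otherwise.*

Thus nonnegative vectors can be predicted under the squared loss with no assumption on the noise, while any larger exponent requires more than a finite mean. For the squared loss, every threshold $\alpha\in(0,1)$ also occurs, on the set $\{(z_1,z_2):z_1\ge0,\ z_2\ge-z_1^\alpha\}$.

In all the positive cases with $p>1$, we give a deterministic optimistically universal rule that does not depend on $s$. A new rule is needed, for the following reason.

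**Proposition 3.** *For every $\mathcal Y$ as above and every $p>1$, the Fréchet mean memorizer is not universally Bayes consistent, even under a constant input process.*

**Outline of paper.** Section 2 reduces the problem to prediction without inputs. Section 3 proves the lower bound, and Section 4 gives the matching rule. Section 5 derives Theorems 1 and 2 and treats metric value spaces and adversarial responses. Section 6 proves Proposition 3, and Section 7 lists what remains open.

## 2. Background and Preliminaries

### 2.1 Formal setup

**Inputs and responses.** The input space is a nonempty separable metric space, and $(P_x)$ is a Markov kernel from it to $\mathcal Y$. Rules are measurable and may use a random seed independent of the data. Translating $\mathcal Y$ affects none of our statements, so we assume $0\in\mathcal Y$. In particular, $Au\in\mathcal Y$ for all $u\in U$ and $A\ge0$. We use the convention $|z|^0=1$.

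**Predictors.** A *predictor* is a rule without inputs: its prediction $\hat y_t\in\mathcal Y$ depends on its seed and on $Y_1,\dots,Y_{t-1}$. Its regret against $y\in\mathcal Y$ is
$$\mathrm{Reg}_T(y)=\sum_{t\le T}\big(\ell(\hat y_t,Y_t)-\ell(y,Y_t)\big).$$
It is *consistent for $P$* if, for responses i.i.d. from $P$ and every $y\in\mathcal Y$, we have $\limsup_T\mathrm{Reg}_T(y)/T\le0$ a.s. Its *memorizer* is the rule that runs an independent copy of it for each distinct input value.

**Means.** For $p>1$, write $G(x)=|x|^{p-2}x$, with $G(0)=0$. Let $Q$ be a nonzero finite measure on $\mathcal Y$ with compact support. The strictly convex function $a\mapsto\int\ell(a,z)\,dQ(z)$ has a unique minimizer $m(Q)$ on $\mathbb R^d$, which we call the *mean* of $Q$. It satisfies
$$\int G(z-m(Q))\,dQ(z)=0.\tag{2}$$
The mean lies in the convex hull of the support, because projecting onto that hull increases none of the distances.

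### 2.2 Reduction to predictors

The next statement is the i.i.d. counterpart of the alternative in [4]. It is proved in Appendix A.

**Proposition 4.** *Suppose that some predictor is consistent for all laws with a finite $s$-th moment. Then $\mathrm{SUBL}_s=\mathrm{FS}$, and the memorizer of this predictor is optimistically universal. If there is no such predictor, $\mathrm{SUBL}_s=\emptyset$.*

### 2.3 Geometry of the value space and of the loss

The following two lemmas are proved in Appendix B.

**Lemma 5.**

1. *$U$ is nonempty and compact, and $\varepsilon(L):=\sup\{\operatorname{dist}(z/|z|,U):z\in\mathcal Y,\ |z|\ge L\}$ tends to $0$ as $L\to\infty$.*
2. *$\mathcal Y$ is acute if and only if $\theta<\pi/2$. If $\theta>\pi/2$, then $\mathcal Y$ is obtuse.*
3. *If $\theta\le\pi/2$, there is $w\in U$ with $g(w)>0$.*

We will often use that $g$ is $1$-Lipschitz and positively homogeneous.

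**Lemma 6.** *Let $p>1$. For all $a,y,z\in\mathbb R^d$,*
$$|\ell(a,z)-\ell(y,z)|\le p\,|a-y|\,\big(|z|+\max(|a|,|y|)\big)^{p-1},\tag{3}$$
$$\ell(a,z)-\ell(0,z)\ge2^{-p}|a|^p-(p+1)|a||z|^{p-1}.\tag{4}$$
*If $e$ is a unit vector, $|a|,|y|\le r$ and $A\ge2r>0$, then*
$$\frac{d}{dA}\big(\ell(a,Ae)-\ell(y,Ae)\big)=p(p-1)A^{p-2}\big(\langle y-a,e\rangle+O(r^2/A)\big),\tag{5}$$
*where the implied constant depends only on $p$.*

**Outline of the proof.** By (5), a distant response in direction $u$ penalizes any prediction that lags behind the comparator in that direction. The lower bound alternates two small changes of the law. The first moves the mean, and with it any consistent predictor, to a lagging position. The second adds a rare distant response that exploits the lag. The upper bound shows that, in the positive cases, the mean of the clipped responses eventually leads every comparator in all directions where the tail is heavy.

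## 3. Main Result

**Theorem 7 (Lower bound).** *Let $p>1$ and $0\le s<p-1$. Assume one of the following:*

- *(a) $\mathcal Y$ is obtuse and $s=0$;*
- *(b) $\theta>\pi/2$;*
- *(c) $\theta=\pi/2$ and $p>2$;*
- *(d) $\theta=\pi/2$ and $s<2-p$;*
- *(e) $p=2$ and $\sup_{z\in\mathcal Y}g^-(z)/(1+|z|^s)=\infty$.*

*If a predictor is consistent for all finitely supported laws, then there are a law with finite $s$-th moment and a point $y\in\mathcal Y$ for which*
$$\limsup_{T\to\infty}\mathrm{Reg}_T(y)/T=+\infty\quad\text{(a.s.)}.$$

Perturbing a law by a rare distant atom goes back to Bahadur and Savage [9], and Freedman [10] used Baire category to prove inconsistency. The step specific to our problem is Lemma 8, which controls where the perturbations send the mean.

**Proof.** In case (c) we may assume $s\ge1$, since increasing $s$ strengthens the conclusion. Let $\mathcal P_s$ be the set of countably supported laws on $\mathcal Y$ with finite $s$-th moment, with the metric
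$$\|P-Q\|_s=\sum_z(1+|z|^s)\,|P\{z\}-Q\{z\}|.$$
It is a closed subset of a weighted $\ell^1$ space, hence complete. The finitely supported laws are dense in it.

For $y\in\mathcal Y$ and $n\ge1$, define
$$E_n(y)=\{\exists\,T\ge n:\ \mathrm{Reg}_T(y)>nT\},\qquad \mathcal G_n(y)=\{P\in\mathcal P_s:\ \mathbb P_P(E_n(y))>1-1/n\}.$$
If we restrict to $T\le N$ in the event, its probability is $N$-Lipschitz in $P$ for total variation. Taking the supremum over $N$ shows that $\mathbb P_P(E_n(y))$ is lower semicontinuous in $P$. Hence $\mathcal G_n(y)$ is open, for any predictor.

Call a finitely supported law $P$ *exposed to $y$* if $\langle y-m(P),u\rangle>0$ for some $u\in U$. The two perturbations are described by the following lemmas.

**Lemma 8.** *In each of the cases (a)–(e), there are $y\in\mathcal Y$ and a nonempty open set $\mathcal O\subset\mathcal P_s$ such that every finitely supported law in $\mathcal O$ is a limit of laws exposed to $y$.*

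**Lemma 9.** *If $P$ is exposed to $y$ and the predictor is consistent for $P$, then $P$ is in the closure of $\mathcal G_n(y)$ for every $n$.*

Together they show that each $\mathcal G_n(y)\cap\mathcal O$ is open and dense in $\mathcal O$. By Baire's theorem, some law belongs to all the sets $\mathcal G_n(y)$. The events $E_n(y)$ decrease with $n$, so under this law their intersection has probability one. ∎

**Proof of Lemma 8.** Fix a finitely supported $P$ whose atoms have norm at most $C$. Consider $P'=(1-q)P+q\delta_z$, with $q\in(0,1)$, and its mean $m'$. We can write $m'=\lambda z+(1-\lambda)\bar z$ with $\lambda\in[0,1]$ and $|\bar z|\le C$. By (2), $q|z-m'|^{p-1}\le(|m'|+C)^{p-1}$. Consequently,
$$\lambda|z|+C\ \ge\ |m'|\ \ge\ \tfrac12\big(q^{1/(p-1)}|z|-C\big),\qquad g(m')\le\lambda g(z)+C.\tag{6}$$
Note that $P'$ is exposed to $0$ exactly when $g(m')<0$. Except in case (c), we take $\mathcal O=\mathcal P_s$.

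*Case (a).* Take $y=0$. Fix $q$, and let $z$ run through a sequence in $\mathcal Y$ with $g(z)\to-\infty$. By (6), $\liminf\lambda\ge\frac12q^{1/(p-1)}>0$, so $g(m')\to-\infty$. Moreover $\|P'-P\|_0\le4q$, and $q$ is arbitrary.

*Case (b).* Take $y=0$ and $v\in U$ with $g(v)<0$. Fix $\beta\in(s,p-1)$, and put $z=Av$ and $q=A^{-\beta}$. As $A\to\infty$, we have $P'\to P$ in $\mathcal P_s$. By (6), $\lambda A\to\infty$, and so $g(m')\to-\infty$.

*Case (c).* Choose orthogonal $u,v\in U$. Take $y=u$ and $\mathcal O=\{P:|\int x\,dP(x)|<1\}$. This set contains $\delta_0$ and is open because $s\ge1$. Let $P\in\mathcal O$, and take $z=Av$ and $q=A^{-\beta}$ with $\beta\in(s,p-1)$. As $A\to\infty$, we have $P'\to P$, and $|m'|\to\infty$ by (6).

Suppose that $\langle m',u\rangle\ge1$ for arbitrarily large $A$. For these $A$ we have $\langle G(z-m'),u\rangle\le0$, so (2) gives
$$\int|x-m'|^{p-2}\big(\langle x,u\rangle-1\big)\,dP(x)\ge0.$$
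Divide by $|m'|^{p-2}$ and let $A\to\infty$. We obtain $\int\langle x,u\rangle\,dP(x)\ge1$, contradicting $P\in\mathcal O$. Hence $P'$ is exposed to $u$ for all large $A$.

*Case (d).* Here $p<2$. Choose orthogonal $u,v\in U$ and take $y=u$. We add two atoms: one pulls the mean far along $v$, and the other pins it to the ray $\mathbb R_+v$. Fix $\beta\in(s,2-p)$. For large $M$, put
$$Q=P+(M/A)^{p-1}\,\delta_{(M+A)v}+M^{-\beta}\,\delta_{Mv}.$$
Since $s<p-1$, we can choose $A=A(M)$ so that $(M/A)^{p-1}(1+(M+A)^s)\le1/M$. Then the normalization of $Q$, which has the same mean as $Q$, tends to $P$ in $\mathcal P_s$ as $M\to\infty$.

Let $F(a)=\int\ell(a,x)\,dP(x)+(M/A)^{p-1}\ell(a,(M+A)v)$. The weight of the far atom is such that
$$\nabla F(Mv)=p\int\big(G(Mv-x)-G(Mv)\big)\,dP(x)=O(M^{p-2}).$$
The mean $m=m(Q)$ minimizes $F(a)+M^{-\beta}|a-Mv|^p$. By convexity of $F$,
$$M^{-\beta}|m-Mv|^p\le F(Mv)-F(m)\le|\nabla F(Mv)|\,|m-Mv|.$$
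Thus $|m-Mv|^{p-1}=O(M^{\beta+p-2})\to0$. It follows that $\langle m,u\rangle\to0$, so the normalized law is eventually exposed to $u$.

*Case (e).* Take $y=0$. Let $z$ run through a sequence with $g^-(z)/(1+|z|^s)\to\infty$, and put $q=(C+1)/g^-(z)$. Then $P'\to P$ in $\mathcal P_s$. Since $p=2$, we can take $\lambda=q$ in (6), which gives $g(m')\le-1$. ∎

**Proof of Lemma 9.** Write $m=m(P)$, and choose $u\in U$ with $2\delta:=\langle y-m,u\rangle>0$. Let $\pi_t=\mathbb P_P(|\hat y_t-m|>\delta)$. We first show that
$$\frac1T\sum_{t\le T}\pi_t\to0.\tag{7}$$
Take a closed ball centered at $m$, of radius greater than $\delta$, that contains the support of $P$. Let $\tilde y_t$ be the projection of $\hat y_t$ onto it, so that $\ell(\tilde y_t,Y_t)\le\ell(\hat y_t,Y_t)$. Put $R(a)=\int\ell(a,z)\,dP(z)$. Consistency against $m$ and the strong law for bounded martingale differences give
$$\limsup_T\frac1T\sum_{t\le T}\big(R(\tilde y_t)-R(m)\big)\le0\quad\text{(a.s.)}.$$
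Since $m$ is the unique minimizer of $R$, there is $c>0$ with $R(\tilde y_t)-R(m)\ge c\,\mathbf 1[|\hat y_t-m|>\delta]$. Bounded convergence now yields (7).

Next, convexity gives $\ell(a,Au)-\ell(y,Au)\ge pA^{p-1}\langle G(u-y/A),y-a\rangle$. As $G(u-y/A)\to u$ and $p>1$, for all large $A$ we have
$$\ell(a,Au)-\ell(y,Au)\ge\delta A^{p-1}\qquad\text{whenever }|a-m|\le\delta.\tag{8}$$

Fix $\beta\in(s,p-1)$. Put $q=A^{-\beta}$ and $P_A=(1-q)P+q\delta_{Au}$, so that $P_A\to P$ in $\mathcal P_s$. Generate an i.i.d. sequence from $P_A$ by taking one from $P$ and independently replacing each term by $Au$ with probability $q$. Let $\tau$ be the first replacement time. It is independent of the original sequence and of the seed, and the predictions on the two sequences agree up to and including time $\tau$. Therefore
$$\mathbb P(|\hat y_\tau-m|>\delta)=\sum_{t\ge1}q(1-q)^{t-1}\pi_t.$$
This tends to $0$ as $A\to\infty$ by (7), since Cesàro convergence implies Abel convergence.

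Let $C=1+\max_{z\in\operatorname{supp}P}\ell(y,z)$. We have $\mathbb P(\tau<n)\le nq$ and $\mathbb E\tau=A^\beta=o(A^{p-1})$. So, with probability tending to one,
$$n\le\tau\le\frac{\delta A^{p-1}}{n+C}\qquad\text{and}\qquad|\hat y_\tau-m|\le\delta.$$
On this event, (8) and the nonnegativity of the loss give $\mathrm{Reg}_\tau(y)\ge\delta A^{p-1}-C(\tau-1)>n\tau$. Hence $P_A\in\mathcal G_n(y)$ for all large $A$. ∎

## 4. A Matching Learning Rule

Throughout this section, $p>1$. We use truncation, a standard device for heavy tails [11]. The benefit of a one-sided support is also familiar from lower confidence bounds for nonnegative means [12]. Here the law may have no mean at all, and the predictor is still charged for the untruncated responses.

**Clipped means.** Put $L_t=1+\log t$ and $[z]_t=z\min(1,L_t/|z|)$, with $[0]_t=0$. If $z\in\mathcal Y$, then $[z]_t\in\mathcal Y$. Let $\hat m_1=0$, and for $t\ge2$ let $\hat m_t$ be the mean of the empirical law of $[Y_1]_t,\dots,[Y_{t-1}]_t$.

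For the analysis, let $Y\sim P$, let $m_t$ be the mean of the law of $[Y]_t$, and set
$$R_t(a)=\mathbb E\big[\ell(a,[Y]_t)-\ell(0,[Y]_t)\big],\qquad\rho_t=\big(\mathbb E|[Y]_t|^{p-1}\big)^{1/(p-1)}.$$
From (4) and $R_t(m_t)\le0$, we get
$$R_t(a)\ge-(p+1)|a|\rho_t^{p-1},\qquad|m_t|\le C_1\rho_t,\quad\text{where }C_1=(2^p(p+1))^{1/(p-1)}.\tag{9}$$
When $\theta\le\pi/2$, fix $w$ as in Lemma 5. If $\rho_t$ is large, moving along $w$ reduces the clipped risk.

**Lemma 10.** *If $\theta\le\pi/2$, there are $c_1,c_2\in(0,1]$, independent of $P$ and $t$, such that $R_t(bw)\le-c_1b\rho_t^{p-1}$ whenever $1\le b\le c_2\rho_t$.*

**Proof.** Put $c=g(w)/2$. By Lemma 5, there is $B\ge1/c$ such that $\langle w,z\rangle\ge c|z|$ for all $z\in\mathcal Y$ with $|z|\ge B$. Let $b\ge1$ and $z\in\mathcal Y$. If $|z|\ge Bb$, then
$$|bw-z|^2\le|z|^2-cb|z|\le(|z|-cb/2)^2,$$
so $\ell(bw,z)\le|z|^p-\frac c2b|z|^{p-1}$. If $|z|<Bb$, both $\ell(bw,z)$ and $\frac c2b|z|^{p-1}$ are at most $(1+B)^pb^p$. Hence
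$$R_t(bw)\le2(1+B)^pb^p-\tfrac c2\,b\rho_t^{p-1}.$$
Take $c_1=c/4$ and $c_2^{p-1}=c/(8(1+B)^p)$. ∎

**The clipped mean predictor.** Choose positive numbers $r_t$ such that
$$r_t\uparrow\infty,\qquad r_t/t\text{ is nonincreasing},\qquad r_t^2/L_t\to0,\qquad r_t\,\varepsilon(L_t)\to0.\tag{10}$$
For example, take $r_t=\min_{j\le t}(t/j)\,(L_j^{-1}+\varepsilon(L_j))^{-1/3}$. If $\theta>\pi/2$, predict $\hat y_t=\hat m_t$. Otherwise, put $\kappa=c_2/(2C_1)$ and predict
$$\hat y_t=\begin{cases}\hat m_t&\text{if }|\hat m_t|\le r_t,\\ \kappa r_tw&\text{if }|\hat m_t|>r_t.\end{cases}$$

**Theorem 11.** *The clipped mean predictor is consistent for $P$ in each of the following cases:*

- *(i) $\mathbb E|Y|^{p-1}<\infty$;*
- *(ii) $\mathcal Y$ is acute;*
- *(iii) $\theta=\pi/2$, $p\le2$, and $\mathbb E\big[(1+|Y|)^{2-p}(1+g^-(Y))^{p-1}\big]<\infty$.*

Case (i) is a routine use of the centered risk, as in [6]. The main content is in the other two cases.

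**Proof.** For nonzero $z\in\mathcal Y$, let $u(z)$ be a Borel choice of a point of $U$ nearest to $z/|z|$. We use two lemmas. The first is proved in Appendix C, and the second at the end of this section.

**Lemma 12.** *There is $\eta>0$ such that, almost surely, $|\hat m_t-m_t|\le t^{-\eta}$ for all large $t$.*

**Lemma 13.** *Assume (ii) or (iii), and assume $|m_t|\to\infty$. There are a Borel set $D\subset\mathcal Y$ and a set $V\subset U$ such that $u(z)\in V$ for all nonzero $z\in\mathcal Y\setminus D$, and*
$$\mathbb E\big[|Y|^{p-1}\mathbf 1_D(Y)\big]<\infty,\qquad\inf_{u\in V}\langle m_t,u\rangle\to+\infty.$$

Fix $y\in\mathcal Y$. All asymptotic statements below hold almost surely.

*Finite $(p-1)$-th moment.* Suppose that (i) holds. By (3) and dominated convergence, $R_t$ converges pointwise to the finite, strictly convex function $R(a)=\mathbb E[\ell(a,Y)-\ell(0,Y)]$. By convexity, the convergence is locally uniform. The sequence $m_t$ is bounded by (9), and each of its limit points minimizes $R$. So $m_t$ tends to the unique minimizer $m^*$ of $R$. Lemma 12 and $r_t\to\infty$ give $\hat y_t\to m^*$.

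By (3) and the strong law for $(|Y_t|+|m^*|+1)^{p-1}$, we have $\mathrm{Reg}_T(m^*)=o(T)$. A second use of the strong law gives $\mathrm{Reg}_T(y)/T\to R(m^*)-R(y)\le0$.

*Infinite $(p-1)$-th moment.* Now suppose that (i) fails and that (ii) or (iii) holds. Then $\theta\le\pi/2$ and $\rho_t\uparrow\infty$. For large $t$, Lemma 10 with $b=c_2\rho_t$ gives
$$R_t(m_t)\le-c_1c_2\rho_t^p.\tag{11}$$
With (9), this shows that $|m_t|\to\infty$, so Lemma 13 applies.

Put $\sigma_t=\min(r_t,\rho_t)$. Then $\sigma_t\uparrow\infty$. Also $\sigma_t/t$ is nonincreasing, because $r_t/t$, $\rho_t/L_t$ and $L_t/t$ are. Write $\Delta_t(z)=\ell(\hat y_t,z)-\ell(y,z)$.

*Step 1: the gain on clipped responses.* For large $t$ we have $|\hat m_t|\le2C_1\rho_t$. If $|\hat m_t|\le r_t$, then (3), Lemma 12 and (11) give
$$R_t(\hat y_t)\le R_t(m_t)+p(2L_t)^{p-1}t^{-\eta}\le1-c_1c_2\rho_t^p.$$
If $|\hat m_t|>r_t$, then $1\le\kappa r_t\le c_2\rho_t$, and Lemma 10 gives $R_t(\hat y_t)\le-c_1\kappa r_t\rho_t^{p-1}$. Now bound $R_t(y)$ from below by (9) and use $\sigma_t\to\infty$. In both cases, for large $t$,
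$$|\hat y_t|\le\min(r_t,2C_1\sigma_t),\qquad R_t(\hat y_t)-R_t(y)\le-\tfrac12c_1\kappa\,\sigma_t\rho_t^{p-1}.\tag{12}$$

The variables $\Delta_t([Y_t]_t)-(R_t(\hat y_t)-R_t(y))$ are martingale differences with a deterministic bound $O(L_t^p)$. Their sum up to time $T$ is therefore $o(T)$. Since $\sigma_t\ge\sigma_T/2$ for $T/2\le t\le T$, summing (12) yields
$$\sum_{t\le T}\Delta_t([Y_t]_t)\le o(T)-\tfrac18c_1\kappa\,T\sigma_T\,\rho_{\lceil T/2\rceil}^{\,p-1}.\tag{13}$$

*Step 2: the cost of removing the clipping.* By Lemmas 12 and 13, for large $t$,
$$\inf_{u\in V}\langle\hat y_t,u\rangle\ge\min\Big(\inf_{u\in V}\langle m_t,u\rangle-1,\ \kappa r_tg(w)\Big)\to+\infty.$$
Consider $z\in\mathcal Y\setminus D$ with $|z|>L_t$, and put $e=z/|z|$. For large $t$, uniformly in such $z$,
$$\langle y-\hat y_t,e\rangle\le|y|-\langle\hat y_t,u(z)\rangle+r_t\,\varepsilon(L_t)\le-1.$$
By (5) with $r=r_t$, and by (10), the function $A\mapsto\Delta_t(Ae)$ is then decreasing on $[L_t,\infty)$. Thus $\Delta_t(z)\le\Delta_t([z]_t)$.

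If instead $z\in D$ and $|z|>L_t$, then for large $t$ inequality (3) bounds $\Delta_t(z)-\Delta_t([z]_t)$ by $2p|\hat y_t-y|(2|z|)^{p-1}$. Using (12), we obtain a constant $C_2$ such that, for large $t$ and all $z\in\mathcal Y$,
$$\Delta_t(z)\le\Delta_t([z]_t)+C_2\,\sigma_t|z|^{p-1}\mathbf 1_D(z).$$
The strong law gives $\sum_{t\le T}|Y_t|^{p-1}\mathbf 1_D(Y_t)=O(T)$. Combining this with (13),
$$\frac{\mathrm{Reg}_T(y)}T\le o(1)+\sigma_T\Big(O(1)-\tfrac18c_1\kappa\,\rho_{\lceil T/2\rceil}^{\,p-1}\Big)\to-\infty.\qquad∎$$

**Proof of Lemma 13.** If $\mathcal Y$ is acute, then $g(m_t)\to\infty$, and we take $D=\emptyset$ and $V=U$.

Assume (iii). Partition $U$ into finitely many Borel sets $U_i$ of diameter at most $1/4$, and put $D_i=\{z\in\mathcal Y\setminus\{0\}:u(z)\in U_i\}$. Call $i$ *heavy* if $\mathbb E[|Y|^{p-1}\mathbf 1_{D_i}(Y)]=\infty$. Let $V$ be the union of the $U_i$ over heavy indices, and $D$ the union of the $D_i$ over the other indices. It remains to prove that $\inf_{u\in U_i}\langle m_t,u\rangle\to\infty$ for each heavy $i$.

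Suppose not. Then there are $h\ge1$ and, along an infinite sequence of times, vectors $u_t\in U_i$ with $\langle m_t,u_t\rangle\le h$ and $m_t\neq0$. Along this sequence, define
$$W_t=|m_t|^{2-p}\,\langle G([Y]_t-m_t),u_t\rangle.$$
By (2), $\mathbb EW_t=0$. We will contradict this with Fatou's lemma.

Put $H=h+g^-(Y)$, so that $\langle[Y]_t-m_t,u_t\rangle\ge-H$. There are two cases.

- If $|Y|\le|m_t|/2$, then $|[Y]_t-m_t|\ge|m_t|/2$, and so $W_t\ge-2H$.
- If $|Y|>|m_t|/2$, note that a vector $x$ with $\langle x,u_t\rangle=-b<0$ has $|x|\ge b$. As $p\le2$, this gives $\langle G(x),u_t\rangle\ge-b^{p-1}$. Hence $W_t\ge-2|Y|^{2-p}H^{p-1}$.

Since $H\le h+|Y|$, in both cases
$$W_t\ge-2(h+|Y|)^{2-p}H^{p-1},$$
and the right-hand side is integrable by (iii).

Choose $B\ge4h$ with $\varepsilon(B)\le1/4$. On the event $\{Y\in D_i,\ |Y|\ge B\}$, the vector $Y/|Y|$ is within $1/2$ of every $u_t$. Therefore
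$$\langle Y-m_t,u_t\rangle\ge|Y|/2-h\ge|Y|/4.$$
For each fixed value of $Y$, eventually $[Y]_t=Y$, and $|m_t|/|Y-m_t|\to1$. So on this event $\liminf W_t\ge|Y|/4\ge|Y|^{p-1}/4$. Because $i$ is heavy, $\mathbb E\liminf W_t=+\infty$. Fatou's lemma gives $\mathbb E\liminf W_t\le0$, a contradiction. ∎

## 5. Consequences on universal Bayes consistency

**Proof of Theorems 1 and 2.** By Proposition 4, it suffices to decide whether a consistent predictor exists. For $p=1$ we use the mean estimation theorem of [4, Section 3]. It states that, for the metric loss on any separable metric space, some randomized predictor satisfies $\limsup_T\mathrm{Reg}_T(y)/T\le0$ for all $y$, almost surely, under every response process.

Let $p>1$. Theorem 11(i) covers every $s\ge p-1$, and Theorem 11(ii) covers acute sets. We may thus assume $s<p-1$ and, by Lemma 5, $\theta\ge\pi/2$. Cases (b), (c) and (d) of Theorem 7 exclude a consistent predictor unless
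$$\theta=\pi/2,\qquad p\le2,\qquad2-p\le s<p-1.\tag{14}$$
This range is empty for $p\le3/2$.

Within (14), if $\mathcal Y$ is right-angled then $g^-$ is bounded on $\mathcal Y$, and Theorem 11(iii) applies. If $p=2$, Theorems 11(iii) and 7(e) give the stated criterion on $g^-$. This proves Theorem 2. Theorem 1 follows by taking $s=0$ and using Theorem 7(a) for obtuse sets. ∎

**Metric value spaces.** The lower bound extends to many of the metric spaces considered in [1], including nonzero finite-dimensional normed spaces and hyperbolic spaces. Moments now refer to the distance from a fixed point.

**Corollary 14.** *Let the value space be a separable metric space containing an isometric copy of $\mathbb R$, and let the loss be the $p$-th power of the metric, $p>1$. Then $\mathrm{SUBL}_s=\emptyset$ for every $s<p-1$.*

**Proof.** Real-valued $1$-Lipschitz functions extend from any subset of a metric space. Hence there is a $1$-Lipschitz retraction onto the line. Applying it to the predictions does not increase the loss on responses in the line. A consistent rule would therefore give one for $\mathcal Y=\mathbb R$, contradicting Theorem 2. ∎

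**Adversarial responses.** Our positive results for $p>1$ cannot be obtained from guarantees for arbitrary sequences, because the adversarial impossibility of [4] holds on every unbounded closed convex set.

To see this, suppose that a predictor is consistent on all deterministic sequences, and fix $u\in U$. Continue any finite sequence by zeros. Consistency against $0$ gives a later time $t$ with $\mathbb P(|\hat y_t|\le1/2)\ge1/2$. Set $Y_t=Au$. By (8), with $m=0$, $y=u$ and $\delta=1/2$, a large enough $A$ gives $\mathbb P(\mathrm{Reg}_t(u)\ge t)\ge1/2$. Iterating produces a sequence on which, with probability at least $1/2$, $\mathrm{Reg}_t(u)\ge t$ infinitely often. This is a contradiction.

## 6. Discussion on the Fréchet mean memorizer

Under a constant input process, the Fréchet mean memorizer first predicts a default value $y_0$. It then predicts the mean of the empirical law of the past responses. Its weakness is that it overreacts to an outlier.

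**Proof of Proposition 3.** We show that, for this predictor, every open set $\mathcal G_n(0)$ is dense in $\mathcal P_0$. Baire's theorem then gives a law under which $\limsup_T\mathrm{Reg}_T(0)/T=+\infty$ a.s.

Let $P$ be finitely supported, and let $C$ bound the norms of its atoms and of $y_0$. Fix $u\in U$ and any positive $q<1/(n(n+1))$. Generate responses from $P_A=(1-q)P+q\delta_{Au}$ by replacement, as in the proof of Lemma 9. For large $N$, the following event has probability greater than $1-1/n$, whatever $A$ is: $n<\tau\le N$, and there is no replacement at time $\tau+1$.

On this event, the predictions up to time $\tau$ have norm at most $C$. By (4),
$$\mathrm{Reg}_\tau(0)\ge-(p+1)C\,(NC^{p-1}+A^{p-1}).$$
Applying (6) to the empirical law gives $|\hat y_{\tau+1}|\ge\frac12(N^{-1/(p-1)}A-C)$, while $|Y_{\tau+1}|\le C$. For large $A$, round $\tau+1$ therefore adds at least $cA^p$ to the regret, where $c>0$ depends only on $N$ and $p$. Taking $A$ large enough gives $\mathrm{Reg}_{\tau+1}(0)>n(N+1)$, so $P_A\in\mathcal G_n(0)$. Finally, $\|P_A-P\|_0\le4q$, and $q$ can be arbitrarily small. ∎

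On a half-line, for instance, Theorem 1 and Proposition 3 show that the Fréchet mean memorizer is not optimistically universal for any $p>1$. The bare existence of an optimistically universal rule, stated in [1], does hold on every unbounded closed convex subset of $\mathbb R^d$. It holds through a different rule in the positive cases with $p>1$, and vacuously in the negative cases. The noiseless results of [1] are unaffected.

## 7. Conclusion and Open Directions

For convex Euclidean value spaces, Theorem 1 determines exactly when the finite support characterization survives arbitrary noise. For $p>1$ it never survives beyond a right angle, and at a right angle it survives only for the squared loss. Theorem 2 gives the exact moment requirement for all cones and polyhedra. Among general convex sets, it leaves one range undecided.

**Open Problem:** Let $\mathcal Y$ be obtuse with $\theta=\pi/2$, let $3/2<p<2$, and let $2-p\le s<p-1$. Theorem 11(iii) gives $\mathrm{SUBL}_s=\mathrm{FS}$ when $|z|^{2-p}g^-(z)^{p-1}=O(1+|z|^s)$ on $\mathcal Y$. What is the exact condition?

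It would also be interesting to extend Theorem 1 to nonpositively curved value spaces, where the angular diameter of the boundary at infinity is a natural substitute for $\theta$.

## Appendix A. Proof of Proposition 4

Point masses have all moments. So a process in $\mathrm{SUBL}_s$ admits a rule whose average loss vanishes almost surely for every measurable noiseless target. For an unbounded loss, such a process is in FS by [1, Theorem 1]. That theorem rests on the necessary condition of [2], which allows randomized rules. Hence $\mathrm{SUBL}_s\subset\mathrm{FS}$.

Suppose that a predictor as in the statement exists. Let $\mathbb X\in\mathrm{FS}$, and condition on $\mathbb X$. An input value that occurs finitely often contributes $O(1)$ to the sum in (1). At a value $x$ that occurs infinitely often, the responses are i.i.d. with law $P_x$. Its contribution is the regret against $\bar f(x)$ of one copy of the predictor after at most $T$ rounds, which is at most $o(T)$ almost surely. Summing over the finitely many values proves (1) for the memorizer.

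Conversely, suppose that a rule witnesses $\mathbb X\in\mathrm{SUBL}_s$ for some $\mathbb X$. Include a copy of $\mathbb X$ in the seed and feed it to the rule. This defines a predictor. Applying (1) to constant kernels and constant functions $\bar f$ shows that it is consistent for every law with finite $s$-th moment. ∎

## Appendix B. Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** Suppose that $z_j\in\mathcal Y$, $|z_j|\to\infty$ and $z_j/|z_j|\to u$. For $y\in\mathcal Y$ and $A\ge0$, the points $(1-A/|z_j|)y+Az_j/|z_j|$ eventually lie in $\mathcal Y$ and tend to $y+Au$. So $u\in U$. The set $U$ is closed, and compactness of the sphere gives the first claim.

If $\theta<\pi/2$, then $g(z)\ge|z|(\cos\theta-\varepsilon(|z|))$ tends to infinity on $\mathcal Y$. In general, some $v\in U$ has $g(v)=\cos\theta$, so that $g(Av)=A\cos\theta$. This gives $\gamma\le0$ when $\theta=\pi/2$ and $\gamma=-\infty$ when $\theta>\pi/2$, proving the second claim. A cone or polyhedron lies within bounded distance of $\mathbb R_+U$, on which $g\ge0$ when $\theta=\pi/2$. This justifies the description of these sets in the introduction.

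Finally, let $\theta\le\pi/2$, and choose $u_1,\dots,u_k\in U$ with the same linear span as $U$. For each $u\in U$, the numbers $\langle u,u_i\rangle$ are nonnegative and not all zero. The normalization $w$ of $\sum_iu_i$ belongs to $U$, and $g(w)>0$ by compactness. ∎

**Proof of Lemma 6.** Inequality (3) follows from the mean value theorem.

For (4), first let $|z|\le|a|/2$. Then $|a-z|^p\ge2^{-p}|a|^p$ and $|z|^p\le|a||z|^{p-1}$. If $|z|>|a|/2$, convexity gives $\ell(a,z)-\ell(0,z)\ge-p|a||z|^{p-1}$, and we have $2^{-p}|a|^p\le|a||z|^{p-1}$. Both cases give (4).

For (5), we have $\frac d{dA}\ell(a,Ae)=pA^{p-1}\langle G(e-a/A),e\rangle$. For $|x|\le1/2$, Taylor's formula gives
$$\langle G(e-x),e\rangle=\big(1-2\langle x,e\rangle+|x|^2\big)^{(p-2)/2}\big(1-\langle x,e\rangle\big)=1-(p-1)\langle x,e\rangle+O(|x|^2).$$
Apply this to $x=a/A$ and to $x=y/A$, and subtract. ∎

## Appendix C. Proof of Lemma 12

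Put $k=\max(p,2)$. There is $c_p>0$ such that, for $L\ge1$ and $|x|,|x'|\le2L$,
$$\langle G(x)-G(x'),x-x'\rangle\ge c_pL^{-1}|x-x'|^k.\tag{15}$$
For $p<2$, this holds because the Jacobian of $G$ at $x\ne0$ is symmetric with eigenvalues at least $(p-1)|x|^{p-2}\ge(p-1)/(2L)$. For $p\ge2$, the left-hand side equals
$$\tfrac12\big(|x|^{p-2}+|x'|^{p-2}\big)|x-x'|^2+\tfrac12\big(|x|^{p-2}-|x'|^{p-2}\big)\big(|x|^2-|x'|^2\big),$$
which is at least $2^{1-p}|x-x'|^p$.

For $t\ge2$, let $\xi_t=\frac1{t-1}\sum_{i<t}G([Y_i]_t-m_t)$. By (2), this is an average of independent centered vectors, each of norm at most $(2L_t)^{p-1}$. Hoeffding's inequality in each coordinate and the Borel–Cantelli lemma give $|\xi_t|\le t^{-1/3}$ for all large $t$, almost surely.

By (2) again, $\sum_{i<t}G([Y_i]_t-\hat m_t)=0$. Averaging (15) over the pairs $x=[Y_i]_t-m_t$ and $x'=[Y_i]_t-\hat m_t$ gives
$$c_pL_t^{-1}|\hat m_t-m_t|^k\le\langle\xi_t,\hat m_t-m_t\rangle\le|\xi_t|\,|\hat m_t-m_t|.$$
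Since $L_t=1+\log t$, the lemma holds with $\eta=1/(4(k-1))$. ∎
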